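# A Short Proof of the $1-1/e$ Barrier for Last Truck Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the last truck scheduling problem of Benidis, Paschos, Gross and Iosifidis, in which a retailer times its middle-mile departures to cover as much next-day demand as possible. Their complexity theorem rests on Feige's hardness theorem for maximum coverage, and through it on parallel repetition. We give a direct proof whose only outside input is the basic PCP theorem. For every fixed $\varepsilon>0$, one reduction from gap 3SAT shows that it is NP-hard to reach $(1-1/e+\varepsilon)\cdot\texttt{opt}$ under outbound capacities, inbound capacities, or both. The argument uses no repetition theorem, Label Cover hardness or list decoding. A variance bound and a telescoping sum take their place. It also reproves Feige's maximum coverage theorem.

## 1 Introduction

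### 1.1 Motivation

An order can be promised for the next day only if a warehouse that stocks the product still has a truck to send towards the customer's delivery station. Docks are limited, so these last trucks cannot all leave at the latest moment. Benidis et al. (2023) formalize this as a problem $\mathcal P$, with a variant $\mathcal P^{\rm(ob)}$ that limits only departures and a variant $\mathcal P^{\rm(ib)}$ that limits only arrivals. Their Theorem 1 states that $\mathcal P^{\rm(ob)}$ is NP-hard, and that $1-1/e$ is an approximation barrier for $\mathcal P^{\rm(ib)}$ and $\mathcal P$.

Their proof of the barrier notes that a single station can encode maximum coverage. The work is therefore done by the theorem of Feige (1998). The proofs of that theorem known to us start from the PCP theorem and have three further stages:

1. Amplify a two-prover game until its soundness is close to zero.
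2. Turn it into a game with many provers and attach a partition gadget.
3. Read a good cover as a list of labels for each question, discard the long lists, and decode a strategy from the short ones.

We show that the cover can be analyzed directly against the 3SAT formula.

### 1.2 Contributions

After recalling the model (Section 3), we prove that all three variants are NP-hard to approximate within any constant factor above $1-1/e$ (Section 4). This is the theorem of Benidis et al., with a stronger first item. Section 4.3 explains why their barrier has to be read as "above $1-1/e$".

Two choices keep the proof short. First, each element of our set system holds an independent question for every possible answer, so the probability of missing an element is an exact product. Second, the length of the answer is random, so it suffices to bound collisions on average over all lengths. One potential function gives that bound for an arbitrary family of sets, however many labels it spends on one question. The construction has two parameters, and the formula need not be regular. We discuss the cost of this simplicity in Section 5. Appendix A contains the complete proofs.

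## 2 Literature Review

Benidis et al. (2023) derive their theorem from femtocaching and maximum coverage. The maximum coverage threshold is due to Feige (1998), who combined the parallel repetition theorem of Raz (1998) with a multi-prover system and with partition systems, extending Lund and Yannakakis (1994). Later treatments start from Label Cover; see Cohen-Addad et al. (2019), Manurangsi (2020), Dudycz et al. (2020) and Barman et al. (2021). The last of these, like the recent work of Karthik and Minzer (2026, Section 3.4), treats long and short lists separately. Dorfman et al. (2026) note that Feige's proof system does not need bounded variable occurrences. Khot et al. (2008) prove the same threshold for submodular welfare. With coverage utilities that problem is a special case of $\mathcal P^{\rm(ob)}$, so for the outbound bound, too, we claim only a new proof.

A different line of work simplifies the first stage above. Feige and Kilian (2000) hide real questions among dummy ones. Moshkovitz (2014) develops this idea into fortification, which allows repetition to be analyzed one coordinate at a time; see also the correction by Bhangale et al. (2015). Dinur and Steurer (2014) give a short proof of Label Cover hardness using collision probabilities. After any of these, the second and third stages remain.

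Our approach borrows from both lines. The dummy clauses and the row-by-row analysis come from Feige and Kilian and from Moshkovitz. The sum of squares in Lemma 2 is a collision quantity as in Dinur and Steurer. Our elements are a variant of Feige's gadget in its hypercube form, where an element maps answers to provers. What we have not found in earlier work is the use of a random answer length and a potential function to do the amplification and handle the lists in a single inequality.

## 3 Problem Definition

We use the model of Benidis et al. (2023). Sets are calligraphic, and the matching capital letter denotes cardinality.

### 3.1 System Model

**Network:** There are fulfillment centers (FCs) $i\in\mathcal I$, delivery stations (DSs) $j\in\mathcal J$, and timeslots $t\in\{1,\dots,T\}$. The trip from $i$ to $j$ takes time $\delta_{ij}\ge0$, and DS $j$ has an arrival deadline $t_j^{\rm(ad)}$.

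**Products and demand:** We set $a_{ik}=1$ if FC $i$ stores product $k\in\mathcal K$, and $a_{ik}=0$ otherwise. The demand for $k$ arising at DS $j$ in slot $t$ is $d_{jkt}\in\mathbb Z_+$.

### 3.2 Decision Variables and Covered Demand

The binary variable $x_{ijt}$ indicates that the last truck from $i$ to $j$ leaves in slot $t$. Each connection has at most one last truck, which must satisfy $t+\delta_{ij}\le t_j^{\rm(ad)}$. A schedule $\mathbf X$ covers the demand

$$g(\mathbf X)=\sum_{j,k,t}d_{jkt}\Big(1-\prod_{i\in\mathcal I,\ \tau\ge t}(1-a_{ik}x_{ij\tau})\Big).$$

### 3.3 Problem Variations

The outbound constraints let at most $c_i^{\rm(ob)}$ trucks leave FC $i$ per slot. The inbound constraints let at most $c_j^{\rm(ib)}$ trucks reach DS $j$ per slot. Problem $\mathcal P^{\rm(ob)}$ maximizes $g$ under the former, $\mathcal P^{\rm(ib)}$ under the latter, and $\mathcal P$ under both. We write $\texttt{opt}$ for the optimal value.

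## 4 Theoretical Analysis of $\mathcal P$ and its Variants

### 4.1 Complexity Analysis

We rely on the following result, which supplies only some constant gap for 3SAT.

**PCP theorem** (Arora and Safra, 1998; Arora et al., 1998). *There is a constant $\eta>0$ for which the following is NP-hard. Given a CNF formula $\Phi$ with three distinct variables per clause, distinguish the case that $\Phi$ is satisfiable from the case that every assignment falsifies at least an $\eta$ fraction of its clauses.*

In the second case we call $\Phi$ *$\eta$-unsatisfiable*.

**Theorem 1.** *For every fixed $\varepsilon>0$:*

- *$\mathcal P^{\rm(ob)}$ is NP-hard, even to approximate to $\ge(1-1/e+\varepsilon)\cdot\texttt{opt}$.*
- *$\mathcal P^{\rm(ib)}$ is NP-hard to approximate to $\ge(1-1/e+\varepsilon)\cdot\texttt{opt}$.*
- *$\mathcal P$ is NP-hard to approximate to $\ge(1-1/e+\varepsilon)\cdot\texttt{opt}$.*

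**Proof.** We turn $\Phi$ into the set system of Section 4.2 and give each DS a copy of it. Lemmas 1 and 3 then separate the two cases for all three variants at once; see Appendix A.1.

### 4.2 The Set System and its Properties

#### 4.2.1 Construction

Let $\mathcal C$ be the set of clauses of $\Phi$. Fix an integer $m>15/(\eta\varepsilon)$ and let $n=36\cdot4^m$. Both are constants.

**Tables and labels:** A *table* is an $m\times n$ array of clauses. The set of all tables is $\mathcal U=\mathcal C^{m\times n}$. A *label* of a table chooses, separately for each entry, one of the seven satisfying assignments of that clause. Different entries need not be consistent. Every table has $L=7^{mn}$ labels, which we number by $\mathbb Z_L$ in any order.

**Probes:** Draw a uniform table $u$. Independently in each row $r$, draw a uniform column $s_r$, and then a uniform variable $y_r$ of the clause in entry $(r,s_r)$. We call $v_r=(s_r,y_r)$ the *probe* of row $r$. It does not name the clause. A labeled table $(u,\ell)$ *answers* $v_r$ with the bit that $\ell$ gives to $y_r$ in entry $(r,s_r)$. It thus answers $v_{\le r}=(v_1,\dots,v_r)$ with a string in $\{0,1\}^r$.

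**Elements:** A random element $\omega=(r,v_{\le r},(u_b)_b)$ is generated as follows.

1. Draw $r$ uniformly from $\{0,\dots,m-1\}$, and draw $v_{\le r}$ as above.
2. For each string $b\in\{0,1\}^r$, independently draw a table $u_b$ from the conditional law of $u$ given $v_{\le r}$.

Let $\Omega$ be the set of possible outcomes, and let the weight $w(\omega)$ be the probability of $\omega$.

**Sets:** Each pair $(u,\ell)\in\mathcal U\times\mathbb Z_L$ defines the set

$$\mathcal S_{u,\ell}=\{\omega\in\Omega:\ \text{for some } b,\ \ u_b=u \text{ and } (u,\ell)\text{ answers } v_{\le r}\text{ with } b\}.$$

We have $|\Omega|\le m(3Cn)^mU^{2^m}$ with $U=C^{mn}$. The sets and the rational weights can therefore be computed by enumeration in polynomial time.

#### 4.2.2 Properties of Covers

**Lemma 1.** *If $\Phi$ is satisfiable, there are labels $\ell(u)$ such that the $U$ sets $\mathcal S_{u,\ell(u)}$ cover $\Omega$.*

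**Proof.** Label every table according to one satisfying assignment. Given $\omega$, let $b$ list the values of $y_1,\dots,y_r$ in that assignment. Then $\omega\in\mathcal S_{u_b,\ell(u_b)}$. $\square$

For the other direction, fix any family $\mathcal A\subseteq\mathcal U\times\mathbb Z_L$ and let $\lambda=|\mathcal A|/U$. Draw a uniform table $u$ and its probes. For a binary string $b$ of length $r\le m$, define

$$H_b=\{\text{for some }\ell,\ (u,\ell)\in\mathcal A\text{ and }(u,\ell)\text{ answers }v_{\le r}\text{ with }b\},\qquad p_b=\Pr[H_b\mid v_{\le r}].$$

Each label gives one answer of length $r$, and $u$ has $\lambda$ labels in $\mathcal A$ on average. Hence

$$\sum_{|b|=r}\mathbb E[p_b]\le\lambda\qquad(0\le r\le m).\tag{1}$$

**Lemma 2.** *If $\Phi$ is $\eta$-unsatisfiable, then $\displaystyle\sum_{|b|<m}\mathbb E[p_b^2]\le\frac{12\lambda+3}{\eta}$.*

**Proof.** See Appendix A.2.

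The sum runs over $m$ lengths, yet the bound does not grow with $m$. The main idea is that the likelier answers to the next probe form an assignment, which falsifies many clauses. Labels satisfy their clauses, so they must often give the less likely answer. The mass $p_b$ therefore keeps splitting between $b0$ and $b1$. Many small masses of total $1$ then miss an element with probability about $1/e$, as the next lemma makes precise.

**Lemma 3.** *If $\Phi$ is $\eta$-unsatisfiable, the sets indexed by $\mathcal A$ leave uncovered a weight of at least*

$$\frac{2-\lambda}{e}-\frac{12\lambda+3}{\eta m}.$$

**Proof.** See Appendix A.3.

### 4.3 Guarantees

Benidis et al. write their barrier as "$\ge(1-1/e)\cdot\texttt{opt}$", without $\varepsilon$. We read this as Feige's threshold, that is, hardness of every constant factor above $1-1/e$, which is what their reduction yields. The endpoint itself cannot be NP-hard for $\mathcal P^{\rm(ib)}$ unless $\mathrm P=\mathrm{NP}$. Indeed, the same paper attains it for both partial problems by pipage rounding (Ageev and Sviridenko, 2004). The first two items of Theorem 1 are thus tight. We make no claim about the endpoint for $\mathcal P$.

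## 5 Discussion & Conclusions

The weights are only a convenience. Replace each $\omega$ by $\lfloor w(\omega)|\Omega|/\varepsilon\rfloor$ copies, for a total of at most $|\Omega|/\varepsilon$. Full covers remain full, and an uncovered weight $\alpha$ leaves at least $(\alpha-\varepsilon)|\Omega|/\varepsilon$ copies uncovered. Since $\varepsilon$ is arbitrary, Theorem 1 holds with demands in $\{0,1\}$. Likewise, Lemmas 1 and 3 with a budget of $U$ sets give Feige's gap of $1$ versus $1-1/e+\varepsilon$ for unweighted maximum coverage.

The PCP theorem is no stronger an input than we need, because the gap we obtain implies it. In our network an outbound schedule is a string with one of $L+1$ symbols per FC. Whether a random unit of demand is covered can be checked by reading at most $2^mL$ symbols, which is a constant.

The price of the short proof is the size of the reduction, a polynomial of degree $2^{O(1/\varepsilon)}$. This is harmless for Theorem 1. It is too large for results that need fast amplification, such as the $\ln N$ threshold for set cover on $N$ elements, which we do not reprove.

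## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Network.** Take $T=1$, zero transit times and all deadlines equal to $1$. (For positive transit times, take $T=2$, $\delta_{ij}=1$ and deadlines $2$, with all demand in slot $1$.) Let $D$ be the product of the denominators of the weights, an integer of polynomial bit length.

- The DSs are the $j\in\mathbb Z_L$, each with inbound capacity $U$.
- The FCs are the pairs $(u,z)\in\mathcal U\times\mathbb Z_L$, each with outbound capacity $1$.
- The products are the pairs $(j,\omega)\in\mathbb Z_L\times\Omega$. Product $(j,\omega)$ has demand $Dw(\omega)$ at DS $j$ and none elsewhere. FC $(u,z)$ stores it exactly when $\omega\in\mathcal S_{u,z+j}$.

Given a schedule, let $\mathcal A_j=\{(u,z+j):\text{FC }(u,z)\text{ sends a truck to }j\}$. Every DS has total demand $D$, and the covered fraction at DS $j$ is the weight covered by the sets indexed by $\mathcal A_j$.

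**Satisfiable case.** Take the labels of Lemma 1, and let FC $(u,z)$ send one truck, to DS $\ell(u)-z$. Then $\mathcal A_j=\{(u,\ell(u)):u\in\mathcal U\}$ for every $j$. Both kinds of capacity are respected, and all demand is covered.

**$\eta$-unsatisfiable case.** Either kind of capacity alone allows at most $UL$ trucks in total. So in each of the three variants, the numbers $\lambda_j=|\mathcal A_j|/U$ average at most $1$. The bound of Lemma 3 is affine and decreasing in $\lambda$. Averaging it over $j$ shows that the uncovered fraction of the demand is at least

$$\frac1e-\frac{15}{\eta m}>\frac1e-\varepsilon.$$

A $(1-1/e+\varepsilon)$-approximation for any variant would therefore distinguish the two cases of the PCP theorem. $\square$

**Remark.** Plain NP-hardness of $\mathcal P^{\rm(ob)}$ needs only Max-Cut. Take one slot, two DSs, and one FC of capacity $1$ per vertex. Each edge is a product, stored at its endpoints and demanded once at each DS. By monotonicity some optimal schedule uses every FC, so $\texttt{opt}$ is the number of edges plus the size of a maximum cut.

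### A.2 Proof of Lemma 2

Let $\psi(p)=4p-p^2$. On $[0,2]$ this function is nonnegative, increasing and $4$-Lipschitz. We claim that every string $b$ of length $r<m$ satisfies

$$\mathbb E\big[\psi(p_{b0})+\psi(p_{b1})-\psi(p_b)\big]\ \ge\ \frac\eta3\,\mathbb E[p_b^2]-2^{-m}.\tag{2}$$

Sum (2) over these $2^m-1$ strings. The left side telescopes to $\sum_{|b|=m}\mathbb E[\psi(p_b)]-\psi(p_\emptyset)$, which is at most $4\lambda$ by (1). Thus $\frac\eta3\sum_{|b|<m}\mathbb E[p_b^2]\le4\lambda+1$, which is the lemma.

We prove (2) conditionally on each value of $v_{\le r}$, and keep this conditioning throughout. Then $p_b$ is a constant $p$, and the event $H=H_b$ depends only on $u$. Since the rows are independent, row $r+1$ still consists of independent uniform clauses $\gamma_1,\dots,\gamma_n$. Write $(s,y)$ for its probe, so that $p_{b0}$ and $p_{b1}$ are functions of $(s,y)$. Put

$$W=\Pr[H\mid s,y],\qquad M=\min(p_{b0},p_{b1}),\qquad\theta=1/\sqrt n=2^{-m}/6.$$

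**Step 1: the probed entry says little about $H$.** For every function $f$ with values in $[-1,1]$,

$$\big|\,\mathbb E[(\mathbf 1_H-p)\,f(s,\gamma_s,y)]\,\big|\le\theta.\tag{3}$$

Indeed, this expectation is the covariance of $\mathbf 1_H$ with $\mathbb E[f\mid u]=\frac1n\sum_{q=1}^nf_q(\gamma_q)$, where $f_q(\gamma)$ is the mean of $f(q,\gamma,\cdot)$ over the three variables of $\gamma$. An average of $n$ independent variables in $[-1,1]$ has variance at most $1/n$, so Cauchy–Schwarz gives (3). Taking $f=\operatorname{sign}(W-p)$ yields

$$\mathbb E|W-p|\le\theta.\tag{4}$$

**Step 2: the less likely answer is given often.** For each column $q$ and each variable $y'$ occurring in $\Phi$, let $\sigma_q(y')$ be a bit $\beta$ that maximizes $p_{b\beta}(q,y')$. Each $\sigma_q$ is a fixed assignment for $\Phi$. Let $F$ be the event that $\sigma_s$ falsifies $\gamma_s$. Given $s$, the clause $\gamma_s$ is uniform, so $\Pr[F]\ge\eta$. Applying (3) with $f=\mathbf 1_F$ gives $\Pr[H\cap F]\ge\eta p-\theta$.

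Fix $u$ and $s$ for which $H$ and $F$ hold, and take a label that witnesses $H$. In entry $(r+1,s)$ this label satisfies $\gamma_s$, so it differs from $\sigma_s$ on at least one of the three variables. The probe picks that variable with probability $1/3$, and then $H_{b\beta}$ holds for $\beta=1-\sigma_s(y)$. By the choice of $\sigma_s$, this last event has probability $M$ given $(s,y)$. Hence

$$\mathbb E[M]\ge\tfrac13\Pr[H\cap F]\ge\tfrac13(\eta p-\theta).\tag{5}$$

**Step 3: splitting raises the potential.** Since $H=H_{b0}\cup H_{b1}$, we have $W\le p_{b0}+p_{b1}\le2$. Also $2p_{b0}p_{b1}\ge(p_{b0}+p_{b1})M\ge WM$. Therefore

$$\begin{aligned}\psi(p_{b0})+\psi(p_{b1})&=\psi(p_{b0}+p_{b1})+2p_{b0}p_{b1}\\&\ge\psi(W)+WM\\&\ge\psi(p)+pM-5|W-p|.\end{aligned}$$

By (4) and (5), the last expression has mean at least $\psi(p)+\eta p^2/3-6\theta$. As $6\theta=2^{-m}$, this proves (2). $\square$

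### A.3 Proof of Lemma 3

Condition on the components $r$ and $v_{\le r}$ of a random element. The element is covered exactly when, for some $b$, the table $u_b$ has a label in $\mathcal A$ that answers $v_{\le r}$ with $b$. These events are independent and have probabilities $p_b$. The element is therefore missed with probability

$$\prod_{|b|=r}(1-p_b)\ \ge\ \exp\Big(-\sum_{|b|=r}p_b\Big)-\sum_{|b|=r}p_b^2\ \ge\ \frac1e\Big(2-\sum_{|b|=r}p_b\Big)-\sum_{|b|=r}p_b^2.$$

For the first inequality, replace the factors $1-p_b$ by $e^{-p_b}$ one at a time. All factors lie in $[0,1]$, so each replacement adds at most $e^{-p_b}-(1-p_b)\le p_b^2$. The second inequality bounds $e^{-x}$ below by its tangent at $x=1$. Averaging over $v_{\le r}$ and the $m$ values of $r$, and applying (1) and Lemma 2, gives the stated bound. $\square$
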